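# THE PRICE OF A FAILED TEST: EXACT UPLIFT CEILINGS FOR TEST-RUNNER FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A test runner can tell a model that its program failed, where in the suite it failed, how it failed, or on which input. The verifier-bit ledger charges these messages by their information content. We ask what each is worth: on a random suite of $n$ hidden tests, how many tests of uplift over a decoy-keyed ghost does a round buy the best adaptive policy? For $1\ll T\ll n$ rounds we find exact prices. An all-pass verdict is worth $1/e$ of a test, so a full counterexample is worth only $e$ verdicts. The message "wrong answer on test $j$" is worth about $0.641$, the value of a one-dimensional minimization, and the same formula prices any number of error codes. Positions alone suffice to overfit the entire suite, and the threshold is $2n$ rounds. We also prove a general ceiling that replaces the suite size in the mutual-information bound by the number of tests the verifier opens. It shows that the one-bit verdict "at most $k$ failures" is worth $\Theta(\sqrt{k+1})$ tests, and for $k\ge6$ this bit is worth more than a counterexample of any length.

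## 1 INTRODUCTION

Code-writing models are commonly evaluated in a loop with a hidden test suite. The verifier-bit ledger (Anonymous, 2027) measures what such a loop gives away by comparing it with a *ghost* run, in which the feedback comes from a decoy suite. It bounds the difference in terms of $B_I$, the mutual information between the feedback and the suite.

That bound treats all bits alike. It gives every one-bit format the same ceiling, and it is vacuous for a printed failing test, so an operator cannot use it to choose between the messages that real runners emit. We ask for the exact worth of those messages in one of the ledger's own settings: a randomized suite and a runner that stops at the first failure.

One round is an easy calculation. The difficulty is adaptivity. A policy can revisit tests it has partly located, probe many of them in one submission, and use them to control where the next run stops. These devices turn out to be useless against a verdict and valuable against a position.

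We first localize the ledger's ceiling to the tests a verifier opens (Theorem 1). We then price the verdict (Theorem 2) and the position, with or without error codes (Theorem 3), and find the number of rounds at which positions give away the whole suite (Theorem 4). Table 1 collects the prices.

| Feedback | Declared budget per round (nats) | Price per round (tests) |
|---|---|---|
| Whether all tests pass | $\ln 2$ | $1/e\approx0.368$ |
| Position of the first failure | $\ln(n+1)$ | $v_1\approx0.641$ |
| Position and one of $M$ error codes | $\ln(Mn+1)$ | $v_M=1-1/M+O(e^{-M/3})$ |
| The first failing test in full | unbounded | $1$ |
| Whether at most $k$ tests fail | $\ln 2$ | $\Theta(\sqrt{k+1})$ |

*Table 1: Budgets and prices. The two columns do not rank the formats in the same order.*

## 2 RELATED WORK

**Information bounds.** For independent tests, mutual-information bounds limit the uplift to $\sqrt{nB_I/2}$ tests (Russo & Zou, 2016; Xu & Raginsky, 2017), and description length gives similar limits (Dwork et al., 2015). For accuracy feedback on binary labels, this rate is attained up to logarithms (Blum & Hardt, 2015), and the multiclass rate is also known (Feldman et al., 2019; Acharya & Suresh, 2020). Gniewkowski et al. (2026) measure overfitting from one comparison bit per round. For the formats studied here, the uplift counted in tests does not grow with $n$.

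**Stability and local exploration.** Leave-one-out arguments (Bousquet & Elisseeff, 2002), also used for stable compression schemes (Bousquet et al., 2020), give $O(T)$ tests for first-failure feedback and $O((k+1)T)$ for verdicts that tolerate $k$ failures. We claim neither this linear order nor the price of a full counterexample as new. Our contributions are the exact prices of the weaker formats and the improvement from $k$ to $\sqrt k$. Theorem 1 is a relative of the decision-tree inequality of O'Donnell & Servedio (2007) and of subsampling bounds (Blanc, 2023). Its proof explores a Poisson process by stopping sets, as in Last et al. (2023).

**Search with first-failure answers.** Finding an $n$-bit string from first mismatches takes about $n/2$ queries (Droste et al., 2006). If the order of the bits is hidden, it takes $\Theta(n\log\log n)$ (Afshani et al., 2019). The latter game is the closest to ours, and we borrow its idea of keeping a candidate set for each position and shrinking many sets in one query. Its goal is exact recovery of a permutation, whereas ours is uplift on a sample. In cascaded group testing (Mirza et al., 2024), the searcher chooses the order and learns the defective item itself.

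## 3 SETUP: SUITE, FORMATS, AND PRICE

The hidden suite $y^\star=(X_1,\dots,X_n)$ consists of independent uniform points of $[0,1]$, and $|\cdot|$ denotes Lebesgue measure. A candidate is a measurable map $z:[0,1]\to\{0,1,\dots,M\}$, where $0$ means pass and the other values are error codes. Its *failing set* is $A=\{z\ne0\}$. It is *accepted* if no test lies in $A$.

A policy with an independent seed $U$ submits $T$ candidates adaptively and receives a transcript $\tau$. Its budget is $B_I=I(\tau;y^\star\mid U)$. It then outputs a program that passes on a set $H$, and its score $S$ is the expected fraction of tests in $H$. In the ghost run, $H$ has the same law but is independent of $y^\star$, so $q_{\rm ghost}=\mathbb E|H|$.

**Definition 1 (Gain and price).** The *gain* of a policy is
$$n(S-q_{\rm ghost})=\mathbb E\big[\#\{i:X_i\in H\}-n|H|\big].$$
For a feedback format, let $\Gamma(n,T)$ be the supremum of the gain over policies. The *price* of the format is the limit of $\Gamma(n,T)/T$ as $T\to\infty$ with $T/n\to0$. Bounds on a price refer to the lower and upper limits.

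The *verdict* says whether the candidate is accepted. The *$k$-tolerant verdict* says whether at most $k$ tests fail. The remaining formats either report acceptance or describe the first failing test $X_j$, by its *position* $j$, its *code* $z(X_j)$, both, or the *counterexample* $X_j$ itself.

**Remark 1 (Scope).** A draw from any distribution on a standard Borel space is a function of a uniform variable. Our upper bounds therefore cover i.i.d. suites for any task, with a fresh suite for the same task as the decoy. The lower bounds use policies that can fail on chosen subsets of an atomless input space.

## 4 THE LOCAL CEILING

A runner that stops early learns little about most of its suite. To express this, attach the order statistics of $n$ independent uniform *stamps* to the tests, in order. A *probe* of a set $A$ opens the earliest unopened test in $A$ and reveals it with its stamp, or reports that there is none.

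**Definition 2 (Locality).** A deterministic verifier is *$D$-local* if its feedback can be computed from a bounded number of probes that open at most $D$ tests over the whole interaction.

Verdicts, codes and counterexamples are $T$-local, and $k$-tolerant verdicts are $(k+1)T$-local. Let
$$c(\beta)=\min\Big\{\sqrt{\beta/2},\ \sqrt{1-e^{-\beta}}\Big\}$$
be the ledger's ceiling function, with $c(\infty)=1$.

**Theorem 1 (Local ceiling).** *Against a $D$-local verifier with $1\le D\le n/2$, every policy has gain at most*
$$D\,c(B_I/D)+2\sqrt D.$$

*Proof sketch.* The law of the probe answers is dominated by $\sqrt2$ times its law under a Poisson suite. Under that law, the opened tests in a fixed set have the explored volume in that set as their compensator. Choosing the set adaptively costs at most $B_I$ in the resulting exponential inequality. Appendix A gives the proof. □

The ledger's formula thus applies once per opened test. In particular, the gain is at most $\sqrt{DB_I/2}+2\sqrt D$, however large the suite.

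**Corollary 1 (Counterexamples and tolerance).** *The counterexample has price $1$. The price of the $k$-tolerant verdict lies between*
$$\frac{(k+1)^{k+1}e^{-(k+1)}}{k!}\ \ge\ \frac{\sqrt{k+1}}{e}\qquad\text{and}\qquad\sqrt{\frac{(k+1)\ln2}{2}}.$$

At $k=6$ the lower bound exceeds $1.04$. A grader that forgives six failures and returns one bit can be overfit faster than a strict grader that prints the failing test.

## 5 THE PRICE OF A VERDICT

For the all-pass verdict, Theorem 1 gives a price of at most $0.589$. A correlation inequality gives the exact value.

**Theorem 2 (Verdict ceiling).** *For verdict feedback and $1\le T\le n/2$,*
$$T/e-1\ \le\ \Gamma(n,T)\ \le\ T/e+2\sqrt T.$$

*Proof sketch.* Up to $O(\sqrt T)$, all gain comes from regions proved to contain no test. In a Poisson suite, earlier rejections can only make acceptance less likely. An attempt to clear measure $\lambda/n$ therefore earns at most $\lambda e^{-\lambda}\le1/e$. Appendix B gives the proof. □

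The lower bound uses a nonadaptive policy. Its output passes every hidden test while being wrong on an expected fraction of about $T/(en)$ of all inputs. Every format that reveals acceptance permits this policy, so none has a price below $1/e$.

**Use in an audit.** Any upper bound on $\Gamma/n$ can replace the cardinality ceiling in the ledger's declared-budget audit. With $n=1000$ and $T=100$ verdicts, the cardinality ceiling is $1-2^{-100}$, the mutual-information bound is $0.186$, and Theorem 2 gives $0.057$.

## 6 THE PRICE OF A POSITION

Suppose the policy learns that test $j$ lies in a small set $G$. It also learns that the earlier tests do not, so passing on $G$ gains about $1-j|G|$. We call $u=j|G|$ the *load* of the test.

The policy can reduce the load by failing on thin slices of $G$. If test $j$ fails again, its load drops almost to zero. Many tests can be sliced together, but a round ends at its first failure, so second failures are scarce. If each is charged $w\in(0,1]$, then slicing down to load $w/2$ has net value
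$$V_w(u)=\begin{cases}1-u,&u\le w/2,\\[2pt] 1-w+\dfrac{w^2}{4u},&u\ge w/2.\end{cases}$$
Throughout, $\mathcal E$ is an exponential random variable of mean one.

**Theorem 3 (Exact price of a position).** *Feedback consisting of the position and one of $M$ codes has price*
$$v_M=\min_{0<w\le1}\ \mathbb E\max\{w,\ V_w(\mathcal E/M)\}.$$

For $M=1$, numerical evaluation gives $v_1\approx0.641$, at $w\approx0.526$. Printing the test number therefore raises the price of a verdict by about 74%. The theorem follows from the next two propositions, the first taken with $\gamma=0$.

**Proposition 1 (Potential bound).** *For each $\epsilon\in(0,\frac12)$ there is a constant $C_\epsilon$ such that, for position-and-code feedback and all $n,T,M$, $w\in(0,1]$ and $\gamma\in[0,1]$,*
$$\Gamma(n,T)\le\gamma n+T\,\mathbb E\max\{w,\ V_w(\mathcal E/M)-\gamma\}+8\epsilon T+C_\epsilon .$$

*Proof sketch.* Sum $V_w(\text{load})-\gamma$ over the tests that have failed. Revisiting them raises this potential by at most $w$ per failure. A new failure is essentially no better than one of load $\mathcal E/M$, and each round has at most one failure. Appendix C gives the proof. □

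**Proposition 2 (Matching policy).** *For each $M$ there is a $w\in(\frac12,\frac23)$ such that the price of position-and-code feedback is at least $\mathbb E\max\{w,V_w(\mathcal E/M)\}$.*

*Proof sketch.* Each round searches fresh intervals and also slices a batch of known tests with nearly equal positions. If the search finds nothing early enough to give a small load, the batch halts the run with a second failure. We choose $w$ so that the search supplies tests for later batches at the rate they are used up. Appendix D gives the proof. □

In this policy the known tests act as a timeout, which lets each round take the better of two uses.

**Corollary 2 (Error codes).** *With $M$ codes, whether or not the position is shown, the price lies between $1-(1-e^{-M})/M$ and $1-(1-e^{-M/3})/M$.*

Hiding the position therefore helps little once a program can choose among several ways to fail. Ten error codes already give at least 90% of the value of a counterexample.

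## 7 EXTRACTING THE WHOLE SUITE

The prices describe the regime $T\ll n$. At the other end, we ask when a policy can pass almost every hidden test while failing on almost every input.

**Theorem 4 (Threshold at $2n$).** (a) *For fixed $M$ and $\alpha<2$, position-and-code feedback satisfies*
$$\limsup_{n\to\infty}\Gamma(n,\lfloor\alpha n\rfloor)/n<1.$$
(b) *Positions alone give $\Gamma(n,2n)/n\ge1-O(n^{-1/3}\ln n)$.*

*Proof sketch.* Part (a) is Proposition 1 with $\gamma=1-2w$ and $w$ small. For (b), fail on independent random sets of measure about $n^{-2/3}$. Two reports of the same position confine that test to measure about $n^{-4/3}$. Appendix E gives the proof. □

Two sightings per test are enough, and no fixed number of error codes lowers this threshold.

## 8 LIMITATIONS

The results concern expected pass rate on i.i.d. suites kept in a fixed order. They do not cover all-or-nothing scores, stratified suites, or the sampling without replacement in the ledger's residual experiment. The matching policies fail on purpose, so the prices describe the worst case and do not predict ordinary repair. Theorem 1 assumes a deterministic verifier. The price of a tolerant verdict with $k\ge1$ is determined only within a factor of $1.61$, and we do not find the exact position ceiling at $T=\alpha n$ for $0<\alpha<2$.

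## 9 CONCLUSION

On a randomized suite, a verdict buys $1/e$ of a test, a position buys about $0.641$, and a counterexample buys one. The choice among these messages changes the worst-case uplift by a factor of at most $e$. Tolerating $k$ failures changes it by a factor of order $\sqrt k$ without adding a bit to the declared budget.

## A PROOFS FOR THE LOCAL CEILING

The appendices use four standard facts.

- **Pinsker and Bretagnolle–Huber:** $s-q\le c(\mathrm{kl}(s\|q))$, where $\mathrm{kl}$ is the binary relative entropy.
- **Donsker–Varadhan:** $\mathbb EF(\tau,\omega)\le I(\tau;\omega)+\ln\mathbb Ee^{F(\tau',\omega)}$ for bounded $F$, where $\tau'$ is an independent copy of $\tau$.
- **Harris (1960):** an increasing and a decreasing event of independent bits are nonpositively correlated.
- **Ville:** a nonnegative supermartingale started at $1$ reaches $e^s$ with probability at most $e^{-s}$.

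In upper bounds we fix the seed, and average over it where needed.

The stamped tests form an i.i.d. uniform sample of the unit square. A probe of $A$ explores $A\times[0,s]$ if it returns stamp $s$, and $A\times[0,1]$ if it returns nothing. Let $\omega$ be the record of all probes, $N\le D$ the number of opened tests, $Z$ the explored region, and $\Lambda=n\cdot\mathrm{area}(Z)$. Write $\mathbb E^\circ$ for expectation when the sample is replaced by a Poisson process of intensity $n$, still with at most $D$ tests opened.

**Lemma 1 (Poisson transfer).** *Let $D\le n/2$. Then $\mathbb EF(\omega)\le\sqrt2\,\mathbb E^\circ F(\omega)$ for all $F\ge0$. For bounded $h:[0,1]\to\mathbb R$,*
$$\mathbb E^\circ\exp\Big(\sum_{X\text{ opened}}h(X)-n\int_Z(e^{h(x)}-1)\,dx\,ds\Big)=1.\tag{1}$$
*Moreover, $\mathbb E(N-\Lambda)_+$ and $\mathbb E(\Lambda-N)_+$ are at most $\sqrt{D/2}$.*

*Proof.* A record occurs exactly when its opened points are present and no other point lies in $Z$. Its densities in the two models are therefore
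$$\frac{n!}{(n-N)!}\,(1-\Lambda/n)^{n-N}\qquad\text{and}\qquad n^Ne^{-\Lambda}.\tag{2}$$
Their ratio is largest at $\Lambda=N$, where it equals $\varphi(n)/\varphi(n-N)$ with $\varphi(m)=m!\,e^m/m^m$. Since $\varphi(m)/\sqrt m$ is decreasing, the ratio is at most $\sqrt{n/(n-N)}\le\sqrt2$.

The exponential in (1) is the likelihood ratio of the record between intensities $ne^h$ and $n$, which proves (1). Take $h$ constant and differentiate twice at zero. This gives $\mathbb E^\circ(N-\Lambda)=0$ and $\mathbb E^\circ(N-\Lambda)^2=\mathbb E^\circ\Lambda\le D$. Each one-sided mean is thus at most $\sqrt D/2$ in the Poisson model, and the first claim transfers this bound. □

**Proof of Theorem 1.** Let $N_1$ and $\Lambda_1$ be the parts of $N$ and $\Lambda$ lying over $H$, and let $N_0$ and $\Lambda_0$ be the remainders. Given $\omega$, the unopened tests are uniform outside $Z$. The conditional gain is therefore
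$$N_1-\Lambda_1+(\Lambda-N)\,\frac{n|H|-\Lambda_1}{n-\Lambda},$$
and the fraction lies in $[0,1]$. Put $\nu_i=\mathbb EN_i$ and $\lambda_i=\mathbb E\Lambda_i$. By Lemma 1, the gain is at most $\nu_1-\lambda_1+\sqrt{D/2}$. This settles the case $B_I=\infty$, and the case in which no test is ever opened.

Otherwise, apply Donsker–Varadhan to the exponent in (1), with $h=a_1$ on $H$ and $h=a_0$ elsewhere. The verifier is deterministic, so $B_I$ is the entropy of $\tau$ given $U$, which bounds $I(\tau;\omega\mid U)$. Hence
$$\sum_{i=0,1}\big[a_i\nu_i-(e^{a_i}-1)\lambda_i\big]\le B':=B_I+\tfrac12\ln2 .$$
Set $\nu=\nu_0+\nu_1$, $\lambda=\lambda_0+\lambda_1$, $s=\nu_1/\nu$ and $q=\lambda_1/\lambda$. Optimizing over $a_0$ and $a_1$ gives
$$\nu\,\mathrm{kl}(s\|q)+\big[\nu\ln(\nu/\lambda)-\nu+\lambda\big]\le B'.$$
The bracket is nonnegative, so $s-q\le c(B'/\nu)$. It follows that
$$\nu_1-\lambda_1=\nu(s-q)+q(\nu-\lambda)\le\nu\,c(B'/\nu)+\sqrt{D/2}.$$
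The function $c$ is concave with $c(0)=0$, and $\nu\le D$. Thus
$$\nu\,c(B'/\nu)\le D\,c(B'/D)\le D\,c(B_I/D)+\tfrac12\sqrt{D\ln2}.$$
Finally, $\sqrt2+\frac12\sqrt{\ln2}<2$. □

**Proof of Corollary 1.** The upper bounds are Theorem 1. For counterexamples take $D=T$. For tolerant verdicts take $D=(k+1)T$ and use $B_I\le T\ln2$.

A policy that passes only on the counterexamples it has seen gains $T$. For tolerant verdicts, submit $T$ disjoint failing sets of measure $m/n$, where $m=k+1$. Output the program that fails exactly on the tolerated sets. Each round gains $\mathbb E(m-K)_+$ with $K\sim\mathrm{Bin}(n,m/n)$. This tends to $m^me^{-m}/(m-1)!$, which is at least $\sqrt m/e$ because $\varphi(m)\le e\sqrt m$. □

## B PROOF OF THE VERDICT CEILING

The last policy, with $k=0$, gains $T(1-1/n)^n\ge T/e-1$.

For the upper bound, let $C$ be the union of the failing sets of accepted candidates. Let $P_m(\tau)$ be the probability of the transcript $\tau$ on a suite of $m$ tests. If $n-1$ tests produce $\tau$, then adding a test outside $C$ leaves the transcript unchanged. Writing $F=[0,1]\setminus H$, we obtain for each transcript
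$$\mathbb E\big[\#\{i:X_i\in F\}\,\mathbf 1_\tau\big]\ge n\,|F\setminus C|\,P_{n-1}(\tau).$$
The gain equals $\mathbb E[n|F|-\#\{i:X_i\in F\}]$, so it is at most
$$n\,\mathbb E|C|+n\,\mathrm{TV}(P_n,P_{n-1}).\tag{3}$$

By (2), the density of a probe record under $n-1$ tests is $(n-N)/(n-\Lambda)$ times its density under $n$ tests. The transcript is a function of the record, and $\Lambda<N$ implies $n-\Lambda>n/2$. The second term of (3) is therefore at most
$$n\,\mathbb E\frac{(N-\Lambda)_+}{n-\Lambda}\le2\,\mathbb E(N-\Lambda)_+\le\sqrt{2T}.$$

For the first term, pass to the Poisson model. Given the verdicts so far, the suite is a Poisson process outside the current set $C$, conditioned to meet every rejected failing set. Let $A$ be the next failing set and put $\lambda=n|A\setminus C|$. The failing sets generate finitely many cells, whose occupancy bits are independent before conditioning. The conditioning event is increasing in these bits, and acceptance is decreasing. By Harris's inequality, acceptance has conditional probability at most $e^{-\lambda}$.

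The increment of $n|C|$ thus has conditional mean at most $\lambda e^{-\lambda}\le1/e$. Its conditional second moment is at most $\lambda^2e^{-\lambda}\le4/e^2$. The martingale part of $n|C|$ has variance at most $4T/e^2$, so
$$\mathbb E^\circ(n|C|-T/e)_+\le\sqrt T/e.$$
By Lemma 1, (3) is at most $T/e+\sqrt{2T}\,(1+1/e)\le T/e+2\sqrt T$. □

## C PROOF OF THE POTENTIAL BOUND

Split each round into *trials*, one for each test that is run. The feedback reveals the outcome of every trial. After any trial, the tests are conditionally independent, and $X_i$ is uniform on the set $G_i$ of points consistent with its outcomes.

Say that a round *ends* at its reported position, or at $n+1$ if the candidate is accepted. Let $\ell(x)$ be the largest end of a completed round whose candidate fails on $x$, or $0$ if there is none.

**Lemma 2 (Candidate sets).** *Between rounds, $G_i=\{\ell<i\}$ if test $i$ has never failed, and $G_i\subseteq\{\ell=i\}$ otherwise. In particular, tests that have failed have disjoint sets $G_i$.*

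*Proof.* Test $i$ passes in rounds ending after $i$, fails in rounds ending at $i$, and is not run in the others. □

Write $V=V_w$. This function is nonincreasing and 1-Lipschitz, and $(1-u)_+\le V(u)\le1$. The function $W(u)=uV(u)$ has derivative $\max\{1-2u,\,1-w\}$. Hence $W$ is concave and $W'\ge1-w$.

**Step 1: tests that have never failed.** Call test $i$ *live* if it has never failed and $|G_i|\ge\epsilon$. A live test becomes *caught* if it fails, and *cornered* if a pass takes $|G_i|$ below $\epsilon$. Both labels are permanent. Put $\xi_i=1/|G_i|$ for live tests and $\xi_i=0$ for the others.

A trial that fails with probability $p<1$ multiplies $1/|G_i|$ by $1/(1-p)$ on a pass. So $\xi_i$ is a supermartingale with values in $[0,1/\epsilon]$. It remains a supermartingale if we instead freeze it at $1/|G_i|$ when the test is cornered. Hence, at the end of the interaction,
$$1\ge\Pr(i\text{ live})+\Pr(i\text{ cornered})/\epsilon.$$
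This gives $\Pr(i\text{ cornered})\le2\epsilon\Pr(i\text{ caught})$. Also, $\mathbb E\xi_i\le1$ and live tests have $\xi_i\ge1$, so $\mathbb E|\xi_i-1|\le2\Pr(i\text{ not live})$. At most $T$ tests are caught. With $Q$ the final value of $\sum_i|\xi_i-1|$, we obtain
$$\mathbb E\,\#\{\text{cornered}\}\le2\epsilon T,\qquad\mathbb EQ\le4T.\tag{4}$$

Let $\eta=\epsilon^3/2$. A trial changes only one $\xi_i$, so $\prod_{i\in I}(1+\eta(\xi_i-1))$ is a nonnegative supermartingale for each fixed set $I$. Define
$$Y=\sup\Big\{\sum_{i\in I}\big[(\xi_i-1)-\eta(\xi_i-1)^2\big]-\frac{\epsilon j}{2}\Big\}\ \ge0,$$
where the supremum is over all times, all $0\le j\le n$, and $I\in\{[1,j],\,(j,n]\}$. We have $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$. Ville's inequality and a union bound therefore give
$$\Pr(Y\ge y)\le2\sum_{j\ge0}e^{-\eta(y+\epsilon j/2)},$$
so $\mathbb EY=O_\epsilon(1)$. The quantity $\eta(\xi_i-1)^2$ is at most both $\epsilon/2$ and $\epsilon^2|\xi_i-1|$. Hence
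$$\sum_{i\le j}\xi_i\le(1+\epsilon)j+Y\quad\text{at all times},\tag{5}$$
$$\sum_{i>j}\xi_i\le n-(1-\epsilon)j+Y+\epsilon^2Q\quad\text{at the end}.\tag{6}$$

**Step 2: the potential bounds the gain.** The gain conditional on the transcript is
$$\int_H\Big(\sum_i\frac{\mathbf 1_{G_i}(x)}{|G_i|}-n\Big)dx.$$
Each cornered test contributes at most $1$ to this integral. By Lemma 2, the live tests contribute $\sum_{i>\ell(x)}\xi_i$ to the integrand. By (6) and Lemma 2, the conditional gain is at most
$$\#\{\text{cornered}\}+Y+\epsilon^2Q+\sum_{j\text{ caught}}\big(1-(1-\epsilon)j|G_j|\big)_+ .$$
Put $\sigma_j=(1+\epsilon)j+\epsilon T$ and define
$$\Phi=\sum_{j\text{ caught}}\big(V(\sigma_j|G_j|)-\gamma\big).$$
We have
$$\big(1-(1-\epsilon)j|G_j|\big)_+\le\big(1-\sigma_j|G_j|\big)_++2\epsilon+\epsilon T|G_j|.$$
The caught sets are disjoint, and there are at most $\min\{n,T\}$ of them. Together with (4), this yields
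$$\text{gain}\le\mathbb E\Phi+\gamma n+7\epsilon T+O_\epsilon(1).\tag{7}$$

**Step 3: one round.** Condition on the history at the start of a round with failing set $A$.

Consider a trial of a caught test with $u=\sigma_j|G_j|$ and failure probability $p$. Its expected value of $V$ after the trial is at most
$$p+\frac{W((1-p)u)}{u}\le V(u)+wp.$$
In expectation, these trials therefore raise $\Phi$ by at most $w$ times the probability that one of them ends the round. Trials of cornered tests leave $\Phi$ unchanged.

Let $a_i=|A\cap\{\ell<i\}|$, which is nondecreasing in $i$. A live test $i$ lies in $A$ with probability $p_i=\xi_ia_i$. Given that it fails, let $\pi_1,\dots,\pi_M$ be the probabilities of the codes, and put $u=\sigma_ia_i$. By concavity of $W$, its expected value of $V$ is
$$\sum_b\pi_bV(\pi_bu)=\frac1u\sum_bW(\pi_bu)\le V(u/M).$$
Let $J$ be the first live test in $A$, whether or not the round reaches it. A round has at most one failure, so
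$$\mathbb E\,\Delta\Phi\le\mathbb E\max\{w,\ V(\sigma_Ja_J/M)-\gamma\},\tag{8}$$
where the maximum is read as $w$ if $J$ does not exist.

By independence, $J$ has the law of the first $i$ with $\sum_{k\le i}-\ln(1-p_k)\ge\mathcal E$, where $p_k=0$ for tests that are not live. Suppose that $\sum_{k\le i}\xi_k\le\sigma_i$ for every $i$. There are two cases.

- If $a_J\le\epsilon^2$, then $p_k\le\epsilon$ for all $k\le J$. Hence $(1-\epsilon)\mathcal E\le\sum_{k\le J}p_k\le\sigma_Ja_J$.
- If $a_J>\epsilon^2$, then $\sigma_Ja_J\ge\epsilon^3T$.

In both cases $\sigma_Ja_J\ge\mathcal E-\epsilon\mathcal E-(\mathcal E-\epsilon^3T)_+$. Since $V$ is nonincreasing and 1-Lipschitz, (8) is at most
$$\mathbb E\max\{w,\ V(\mathcal E/M)-\gamma\}+\epsilon+e^{-\epsilon^3T}.$$
By (5), the supposition fails with probability at most $\mathbb EY/(\epsilon T)$, and (8) is always at most $1$. Summing over the $T$ rounds and substituting in (7) proves Proposition 1. □

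## D THE MATCHING POLICY

**Parameters.** For $w\in(\frac12,\frac23)$, put $\theta=w/2$ and $\kappa=\theta^2/(2w-1)$. Then $\kappa>\theta$, and $V_w(u)\ge w$ exactly when $u\le\kappa$. Write $\mathsf u=\mathcal E/M$, and choose $w$ so that
$$r:=\Pr(\mathsf u>\kappa)=\mathbb E\big[(1-\theta/\mathsf u)_+\,\mathbf 1\{\mathsf u\le\kappa\}\big].\tag{9}$$
Such a $w$ exists by continuity. As $w\downarrow\frac12$, only the left side tends to zero. As $w\uparrow\frac23$, only the right side does.

Fix an integer $L$ and a small $p>0$, and let $m=\lceil p^{-2}\rceil$. Divide the positions into *bins* $(h,\,h/(1-p^2)]$, where $h=n(1-p^2)^k$ and $k\ge1$. Limits are taken as $T\to\infty$ and $T/n\to0$, with $L$ and $p$ fixed. Constants in error terms that display $p$ depend only on $M$.

**Policy.** The policy *enlists* some tests and gives each a generation in $\{0,\dots,L\}$. An enlisted test is *pending* while it has failed only once and its load $j|G_j|$ exceeds $\theta$. Pending tests are grouped by generation and bin. Each round has three steps.

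1. If some group of generation below $L$ has at least $m$ members, take such a group of the largest generation, say $g-1$. Let the *batch* be $m$ of its members, and let $h$ be the lower end of its bin. Otherwise set $g=0$ and $h=n$, with an empty batch. Call $g$ the generation of the round.
2. Fail on $M$ previously unused intervals of length $\kappa/h$, one for each code. Also fail on the leftmost fraction $p$ of $G_j$ for each $j$ in the batch.
3. If the reported position is at most $h$, enlist that test in generation $g$.

The output $H$ is the union of the sets $G_j$ over enlisted tests of generation below $L$ that are not pending.

**Feasibility.** By Lemma 2, a test reported at a position $j\le h$ has not failed before and cannot lie in a slice. Its code identifies one of the fresh intervals. That interval becomes $G_j$, and the load is $j\kappa/h\le\kappa$. Afterwards $G_j$ changes only when $j$ is in the batch.

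The test is pending only if $j>h\theta/\kappa$. Hence every round has $h\ge n\,((1-p^2)\theta/\kappa)^L$. The intervals used therefore have total length $o(1)$, and there are $O(1)$ groups.

A group of generation $g<L$ gains a member only when no group of that generation has $m$ members. So at any time only $O(1)$ tests of generation below $L$ are pending.

**Law of a round.** Given any history, all but $o(n)$ tests have never failed. Each of these lies in the fresh intervals independently, with probability $(1+o(1))M\kappa/h$. Thus, uniformly over histories and $s\in[0,\kappa]$, the round enlists a test of load at most $s$ with probability $\Pr(\mathsf u\le s)+o(1)$. In particular, it enlists no test with probability $r+o(1)$.

Suppose that it enlists no test and has a batch. The round then ends at a batch member unless one of two events occurs.

- All batch members pass. This has probability at most $(1-p)^m\le p$.
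- A test in the same bin fails for the first time. The bin has $O(p^2h)$ positions and the failing set has measure $O(1/(ph))$, so this has probability $O(p)$.

A round with a batch therefore ends at a batch member with probability $r+O(p)+o(1)$.

**Balance between generations.** When a test is enlisted with load $u$, its sequence of slices is fixed and $X_j$ is uniform on $G_j$. So $X_j$ determines whether the test would fail again, and what its load would be when it stops being pending.

If $u>\theta$, the probability of surviving all slices lies between $(1-p)\theta/u$ and $\theta/u$. The final load is at most $\theta$ after survival, and at most $p\kappa$ after a second failure.

Let $R_g$ be the expected number of rounds of generation $g$. By (9), the expected number of generation-$g$ tests that would fail again is $R_g(r+O(p)+o(1))$. For $g<L$, all but $O(1)$ of them actually do. Their second failures are exactly the batch failures in rounds of generation $g+1$, whose expected number is $R_{g+1}(r+O(p)+o(1))$. Hence $|R_{g+1}-R_g|\le O(pT)+o(T)$. Since $\sum_gR_g=T$,
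$$R_L\le\frac{T}{L+1}+O(LpT)+o(T).\tag{10}$$

**Gain.** Consider a set $G_j$ included in $H$. It contains $X_j$. By Lemma 2, each later test that has never failed lies in it with probability at least $|G_j|$, and there are at least $n-j-T$ such tests. The conditional gain is therefore at least
$$\sum_j\big(1-j|G_j|\big)-T|H|,$$
where the sum is over the included sets, and $T|H|=o(T)$.

For a test enlisted with load $u\le\theta$, one minus its final load is $1-u$. For $u>\theta$, the expectation of this quantity is at least $1-\theta^2/u-O(p)$. In both cases it is at least
$$V_w(u)+w(1-\theta/u)_+-O(p).$$
By (9), each round of generation below $L$ thus contributes at least
$$\mathbb E\big[V_w(\mathsf u)\mathbf 1\{\mathsf u\le\kappa\}\big]+wr-O(p)-o(1)=\mathbb E\max\{w,V_w(\mathsf u)\}-O(p)-o(1).$$
The tests still pending cost $O(1)$ in total. Apply (10), let $p\to0$, and then let $L\to\infty$. This proves Proposition 2.

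Proposition 1 bounds the price by the same expression at every $w\in(0,1]$. So the $w$ in (9) is a minimizer, and Theorem 3 follows. □

**Proof of Corollary 2.** Hiding the position cannot raise the ceiling. Taking $w=2/3$ in Theorem 3 gives the upper bound
$$\mathbb E\max\{2/3,\ 1-\mathsf u\}=1-(1-e^{-M/3})/M.$$
For the lower bound, fail in each round on $M$ unused intervals of length $1/n$, one for each code. Output the union of the reported intervals. Condition on the first failing position $j$ and the code of a single round. The reported interval then contains $1+(n-j)/n$ tests in expectation. The gain of that round therefore tends to $\mathbb E(1-\mathsf u)_+=1-(1-e^{-M})/M$, and the gains of different rounds add. □

## E PROOF OF THE EXTRACTION THRESHOLD

**(a)** Take $w\le\frac12$ and $\gamma=1-2w$. The definition of $V_w$ gives
$$V_w(u)-\gamma\le w+w\min\{1,\ w/(4u)\}.$$
By dominated convergence, $\delta(w):=\mathbb E\min\{1,\,wM/(4\mathcal E)\}$ tends to zero with $w$. Apply Proposition 1, let $n\to\infty$, and then let $\epsilon\to0$. The limit superior is at most
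$$1-2w+\alpha w\,(1+\delta(w)).$$
Since $\alpha<2$, this is below $1$ for small $w$.

**(b)** Divide $[0,1]$ into $n^3$ equal cells and put $p=n^{-2/3}$. Draw independent sets $A_1,\dots,A_{2n}$, each containing every cell independently with probability $p$. Start with $H=\emptyset$, and in round $t$ fail on $A_t\setminus H$. When a position has been reported twice, in rounds $s$ and $t$, add $A_s\cap A_t$ to $H$. That test now lies in $H$ and never fails again.

With probability $1-O(1/n)$, the tests occupy distinct cells. By Chernoff's inequality and a union bound, with the same probability all pairwise intersections $A_s\cap A_t$ have measure at most $2p^2$. In that case
$$|H|\le2np^2=2n^{-1/3}.$$

While at least $3n^{2/3}\ln n$ tests in distinct cells lie outside $H$, a candidate is accepted with probability at most $n^{-3}$. So, except with probability $O(1/n)$, any acceptance occurs when fewer tests than this remain outside $H$. If no candidate is accepted, all $2n$ rounds report a position. Each position is reported at most twice, so every test then ends in $H$.

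Hence $S\ge1-O(n^{-1/3}\ln n)$, while $q_{\rm ghost}=O(n^{-1/3})$. □
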